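# Conservative Resampled Importance Sampling: A Worst-Case Firefly Threshold for ReSTIR

Claude

*Autonomous unpublished manuscript*

Generalized resampled importance sampling (GRIS) keeps ReSTIR unbiased however often paths are reused, but its bound on a pixel's brightness grows exponentially with the number of passes. We ask whether reuse can manufacture fireflies from samples that have none. In the worst case over scenes, two numbers decide: the history weight $\rho$ set by the M-cap, and the *gain* $\gamma$, the largest factor by which a spatial pass can multiply the energy of one path.

We assume a still scene, bounded initial samples, and neighbors and shifts chosen independently of the samples. If $\rho\gamma<1$, all integer moments of each pixel, and of each nonnegative image filter, are at most those of an explicit Gamma distribution. This holds for arbitrary shift maps and at any resolution. If $\rho\gamma>1$ and the reuse radius is bounded, moments of order below $\ln\gamma/\ln(\rho\gamma)$ stay bounded, and this exponent is optimal.

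For every pairwise MIS rule with reciprocal neighbors and symmetric shifts, the threshold is exact. Above it, some scene develops a power-law tail, even with the identity shift and zero-variance initial samples. The standard pairwise weights with three neighbors lie above it for every cap of at least one. Metropolis-style weights need the same shift evaluations and lie below it for every cap.

CCS Concepts: • **Computing methodologies** → **Rendering**.

## 1 INTRODUCTION

Real-time path tracers rely on reusing samples across pixels and frames. ReSTIR [Bitterli et al. 2020] does so by chaining resampling passes, and GRIS [Lin et al. 2022] gives conditions under which the chain is unbiased.

Unbiasedness says little about rare, very bright pixels. These *fireflies* can spread to their neighbors and linger for many frames [Sawhney et al. 2024]. Lin et al. design their MIS weights to prevent singularities, and prove that bounded inputs give bounded outputs. But their bound is multiplied by the number of inputs in every pass, and a real-time renderer never stops adding passes.

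So when does ReSTIR make fireflies of its own? MIS weights constrain what each pixel *receives*: they sum to one over its inputs. We show that the tails are governed by the opposite sum, over everything one sample *gives away*. When that sum is also one, we call the pass *conservative*.

For still scenes with bounded initial samples and sample-independent reuse patterns, we:

- Prove Gamma moment bounds when $\rho\gamma<1$, uniformly in time, resolution and shift map (Theorem 1),
- Find the optimal worst-case moment exponent when $\rho\gamma>1$ and the reuse radius is bounded (Theorem 2),
- Show that the identity shift already produces power laws (Theorem 3),
- Compute the critical M-cap of every pairwise MIS rule under reciprocal reuse with symmetric shifts, and give weights for which it is infinite (Theorem 4), and
- Show that our bound for conservative reuse is tight up to constants when the reuse radius is unrestricted (Theorem 5).

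The resulting recipe is short. To guarantee exponential tails at every cap, it suffices to:

- Let pixel $k$ reuse pixel $i$ exactly when $i$ reuses $k$,
- Use mutually inverse shifts between them, and
- Give each of the $n$ neighbors the MIS weight $\min(1,\hat p_{\leftarrow i}/\hat p_k)/(n+1)$.

Our results are theoretical, and our examples are abstract integrands. We report no rendering experiments.

### 1.1 Paper Roadmap

Section 2 covers related work and Section 3 fixes our model of ReSTIR. Section 4 defines energy and gain. Section 5 analyzes tails on both sides of the threshold, and Section 6 applies the analysis to MIS design. Section 7 gives examples and lower bounds. Longer proofs are in Appendix A. Implementers may skip the starred section (⋆).

| Symbol | Meaning |
|---|---|
| $N$, $n$ | Number of pixels; neighbors per pixel |
| $\Omega_k$, $\Omega$ | Path domain of pixel $k$; disjoint union of all domains |
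| $\hat p_k$, $Z_k$, $Z$ | Target function, its integral, and a bound on all $Z_k$ |
| $V_k$, $C$ | Energy $\hat p_k(X_k)W_k$; bound on initial energies |
| $\mu$, $\pi$ | Energy measure and its mean |
| $M_c$, $\rho$ | M-cap; history weight $M_c/(M_c+1)$ |
| $\gamma$, $\Lambda$ | Gain of the spatial pass; $\Lambda=\rho\gamma$ |

Table 1. *Notation.*

## 2 BACKGROUND

*Resampling for rendering.* GRIS extends resampled importance sampling [Talbot 2005] to correlated samples from different domains, and generalizes Bitterli's [2021] pairwise MIS. Later work proposes other MIS weights [Pan et al. 2024; Hedstrom et al. 2026] and reduces correlation by mutations [Sawhney et al. 2024]. Lin et al. [2026] select neighbors reciprocally to halve the cost of spatial reuse. We find a second use for reciprocity, although it does not suffice on its own. We know of no earlier tail bound for spatiotemporal ReSTIR that is uniform in time.

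*Particle methods.* The closest statistical framework is αSMC [Whiteley et al. 2016], in which particles mix their weights and resample locally. Our conservation condition plays the role of its doubly stochastic mixing matrices. Its stability theory assumes a mixing model and a controlled effective sample size, neither of which we need. Heine and Whiteley [2017] express the asymptotic variance of a local particle filter through colliding Markov chains, and show that it can grow without bound. Heavy-tailed weights are also known in dynamic weighting [Liu et al. 2001], and random amplification is a classical source of power laws [Kesten 1973].

*Borrowed tools.* Our proof of Theorem 1 adapts the lookdown idea of Donnelly and Kurtz [1996], in which colliding particles copy the one with the lowest index. Our central inequality is modeled on the Pólya urn [Blackwell and MacQueen 1973]. The balance equation in Section 6 is that of Hastings [1970], and its solutions include the acceptance rules of Metropolis and Barker. Similar weights are used in distributed averaging [Xiao and Boyd 2004], and Cline et al. [2005] use detailed balance to redistribute path energy between pixels.

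## 3 CHAINED GRIS REVIEW

### 3.1 One Pass

Pixel $k$ has a target $\hat p_k>0$ on its domain $\Omega_k$, with integral $Z_k\le Z$. Its reservoir holds a path $X_k$ and an unbiased contribution weight $W_k\ge0$, so that $\mathbb E[f(X_k)W_k]=\int_{\Omega_k}f$ for all $f\geq 0$.

In a pass, pixel $k$ maps each input $X_i$ to $Y_i=T_{ik}(X_i)$ with a shift $T_{ik}$, which is a bijection between subsets of $\Omega_i$ and $\Omega_k$. It computes

$$w_{ik}=m_{ik}(Y_i)\,\hat p_k(Y_i)\,W_i\left|\frac{\partial T_{ik}}{\partial X_i}\right|,\tag{1}$$

with $w_{ik}=0$ if the shift fails. The MIS weights $m_{ik}(y)\ge0$ sum to one over the inputs that can produce $y$. Each pixel then independently selects one $Y_i$ proportionally to $w_{ik}$, and gives the selected path $Y$ the weight $\sum_iw_{ik}/\hat p_k(Y)$. A pixel may appear as an input several times with different shifts.

As usual, $\hat p_{\leftarrow i}(y)$ is $\hat p_i(T_{ik}^{-1}y)$ times the Jacobian of $T_{ik}^{-1}$, or zero where that is undefined.

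### 3.2 One Frame

Frame $0$ consists of initial samples. Every later frame has three steps:

1. *(Initial samples)* Each pixel draws a new unbiased sample with $\hat p_k(X)W\le C$. These are independent across pixels and frames.
2. *(Temporal reuse)* Each pixel resamples between its old and new sample, with MIS weights $\rho=M_c/(M_c+1)$ and $1-\rho$.
3. *(Spatial reuse)* All pixels perform one pass as in Section 3.1.

Step 2 is the balance heuristic in a still scene, with confidence weights saturated at the cap. Neighbors, shifts and MIS weight functions may be random and may change every frame, but must be independent of the initial samples and of the random numbers used for selection. In our upper bounds we condition on them.

### 3.3 Why Look Beyond Boundedness?

With robust MIS weights, one canonical sample and $n$ neighbors, Lin et al. [2022, Eq. 40] turn an input bound $C$ into the output bound $(n+1)C$. After $J$ passes this is $(n+1)^JC$. It is finite for each $J$, but does not say what happens to a renderer that keeps running.

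## 4 ENERGY AND GAIN

### 4.1 Passes as Transport and Selection

We call $V_k=\hat p_k(X_k)W_k$ the *energy* of pixel $k$. When $\hat p_k$ is the path contribution, this is the displayed brightness. We describe the whole image by the random measure

$$\mu=\sum_kV_k\,\delta_{X_k}\quad\text{on }\Omega.$$

Unbiasedness means $\mathbb E\mu=\pi$, where $\pi$ has density $\hat p_k$ on $\Omega_k$. Any linear filter of the image has the form $\mu(g)=\int g\,d\mu$. We write $\mu_t$ and $V_k(t)$ for the values at the end of frame $t$.

Equation 1 reads $w_{ik}=a_{ik}(X_i)V_i$, where

$$a_{ik}(x)=m_{ik}(T_{ik}x)\,r_{ik}(x),\qquad r_{ik}(x)=\frac{\hat p_k(T_{ik}x)}{\hat p_i(x)}\left|\frac{\partial T_{ik}}{\partial x}\right|,\tag{2}$$

and both are zero if the shift fails. A pass therefore has two stages:

- *Transport* maps $\mu$ to $\nu=\mu K$, with the kernel $K(x,\cdot)=\sum_ka_{ik}(x)\,\delta_{T_{ik}x}$ for $x\in\Omega_i$. Since MIS weights sum to one, a change of variables gives $\pi K=\pi$.
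- *Selection* replaces $\nu$ on each $\Omega_k$ by $\nu(\Omega_k)\,\delta_Y$, with $Y$ drawn proportionally to $\nu$ on $\Omega_k$. It preserves each pixel's energy exactly, and preserves $\nu$ in conditional expectation.

### 4.2 Gain

**Definition 4.1.** The *gain* of a path $x\in\Omega_i$ is

$$\boxed{\gamma(x)=K(x,\Omega)=\sum_ka_{ik}(x).}\tag{3}$$

The gain $\gamma$ of a pass is the supremum of $\gamma(x)$. The pass is *conservative* if $\gamma=1$.

Since $\pi K=\pi$, the average of $\gamma(x)$ under $\pi$ is one. Hence $\gamma\ge1$, and a conservative pass preserves the total energy of the image almost surely.

From now on, $\gamma$ bounds the gain of every spatial pass, for every realization of the neighbors. Old energy is then multiplied by at most $\Lambda=\rho\gamma$ per frame.

## 5 TAIL ANALYSIS ⋆

Conservation does not by itself rule out fireflies. Selection hands all of a pixel's energy to one path, so the energy of many pixels can collect in one. We need to control this clumping independently of the image size.

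### 5.1 The Scale of a Random Image ⋆

Let $\theta\ge0$ be a function on $\Omega$ that is constant on each pixel. For $\mathbf x\in\Omega^\ell$, write $\Theta(\mathbf x)=\sum_{j=1}^\ell\theta(x_j)$.

**Definition 5.1.** A random measure $\mu$ with mean $\pi$ has *scale* $\theta$ if, for all $\ell\ge0$ and all measurable $F,H$ with $0\le F(\mathbf x,y)\le H(\mathbf x)$,

$$\mathbb E\iint F(\mathbf x,y)\,\mu(dy)\,\mu^{\otimes\ell}(d\mathbf x)\le\mathbb E\int\Big[\int F(\mathbf x,y)\,\pi(dy)+\Theta(\mathbf x)H(\mathbf x)\Big]\mu^{\otimes\ell}(d\mathbf x).\tag{4}$$

Intuitively, finding energy at $\ell$ places can attract extra energy, but at most $\theta$ per place. The case $\ell=0$ always holds, and any function larger than a scale is again a scale. Each step of ReSTIR acts simply on scales.

**Lemma 5.2.**

1. *(Initial sample)* If $V\le C$, then $V\delta_X$ has scale $C$.
2. *(Sum)* If two independent measures have scale $\theta$, so does their sum.
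3. *(Transport)* Let $\mu$ have scale $\theta$, and let $K$ be any kernel with $K(x,\Omega)\le\gamma$. Then $\mu K$ has scale $\theta'$, provided $\theta'(z)\ge\gamma\theta(x)$ whenever $K$ moves energy from $x$ to $z$.
4. *(Selection)* Selection increases the scale on pixel $k$ by at most that pixel's mean energy.

*Proof.* Appendix A.1. □

The last rule is the key. Selection costs the *mean* energy of a pixel, however bright the pixel currently is.

### 5.2 Below the Threshold ⋆

**Theorem 1 (Gamma domination).** *In the model of Section 3.2, assume $\Lambda<1$. Set $\theta_t=\theta_\infty+\Lambda^tC$, where*

$$\theta_\infty=\max\Big\{\frac{(1+\gamma)Z}{1-\Lambda},\ \gamma(1-\rho)C+(1+\gamma)Z\Big\}.\tag{5}$$

*For measurable $g:\Omega\to[0,1]$, let $I=\mu_t(g)$, with mean $\bar I=\pi(g)>0$. Then for all integers $\ell\ge1$,*

$$\boxed{\mathbb E[I^\ell]\le\bar I\,(\bar I+\theta_t)\cdots\big(\bar I+(\ell-1)\theta_t\big).}\tag{6}$$

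*In particular, $\operatorname{Var}[I]\le\theta_t\bar I$, and*

$$\Pr[I\ge u]\le\exp\Big(-\frac{u-\bar I-\bar I\ln(u/\bar I)}{\theta_t}\Big)\quad(u\ge\bar I),\qquad \mathbb E\max_kV_k(t)\le2\theta_t\ln(2N).\tag{7}$$

*Proof.* Frame $0$ has scale $C$ by rules 1 and 2. Multiplication by a constant is a transport, so by Lemma 5.2 one frame turns a constant scale $\theta$ into

$$\gamma\big(\max\{\rho\theta,(1-\rho)C\}+Z\big)+Z.$$

Equation 5 gives $\Lambda\theta_\infty+(1+\gamma)Z\le\theta_\infty$ and $\gamma(1-\rho)C+(1+\gamma)Z\le\theta_\infty$. By induction, $\mu_t$ has scale $\theta_t$.

Take $H(\mathbf x)=\prod_jg(x_j)$ and $F(\mathbf x,y)=H(\mathbf x)g(y)$ in Equation 4. This gives $\mathbb E[I^{\ell+1}]\le(\bar I+\ell\theta_t)\,\mathbb E[I^\ell]$, and hence Equation 6. Summing the exponential series,

$$\mathbb E\,e^{\lambda I}\le(1-\lambda\theta_t)^{-\bar I/\theta_t}\qquad(0\le\lambda<1/\theta_t).\tag{8}$$

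Markov's inequality with $\lambda=(1-\bar I/u)/\theta_t$ gives the tail bound. Since $Z\le\theta_t$, Equation 8 also gives $\mathbb E\,e^{V_k/(2\theta_t)}\le2$. Sum over $k$ and apply Jensen's inequality to bound the maximum. □

The right side of Equation 6 is the moment of a Gamma distribution with mean $\bar I$ and scale $\theta_t$. Apart from the gain bound, nothing is assumed of the shifts. They may fail often, have unbounded Jacobians, and compose inconsistently.

*Local bounds.* Lemma 5.2 can also be applied pixel by pixel, with local values of $C$ and $Z$. Equation 6 then needs only the largest scale on the support of $g$. The influence of a distant bright region decays by a factor $\Lambda$ per frame it needs to arrive.

### 5.3 Above the Threshold ⋆

When $\Lambda>1$, energy can grow geometrically. Some moments still survive.

**Theorem 2 (Critical exponent).** *Let $\Lambda>1$, and define*

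$$\boxed{\alpha=\frac{\ln\gamma}{\ln(\rho\gamma)}.}\tag{9}$$

1. *Suppose pixels lie on a square grid and read only from within distance $R$. For $1<p<\alpha$, the moment $\mathbb E[V_k(t)^p]$ is bounded by a constant depending only on $p,\rho,\gamma,R$ and $C$. If instead $\Lambda=1$, this holds for all $p>1$.*
2. *For all $\rho<1$ and $\gamma$ with $\Lambda>1$, there is a scene and a pass of gain $\gamma$, with $R=C=1$, for which $\mathbb E[V_k(t)^p]\to\infty$ for every $p>\alpha$.*

*Proof.* Appendices A.2 and A.3. □

So the worst-case variance is bounded for $\rho^2\gamma<1$ and unbounded for $\rho^2\gamma>1$. For fixed $\gamma>1$, the exponent tends to one as the cap grows.

### 5.4 Power Laws with the Identity Shift ⋆

The second part of Theorem 2 uses an expanding shift. We now show that heavy tails need no unusual shift, and that they occur for the MIS rule one actually chose.

Consider a periodic image of $N$ pixels with fixed neighbor offsets. Assume all pixels compute their MIS weights by the same function of the target values at those offsets. This includes the balance, power and pairwise heuristics.

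Given a positive function $b$ on the pixels, we build a scene with $N$ lights, each a unit interval of paths. Light $j$ has target value $b(k-j)$ at pixel $k$. All shifts are the identity. Initial samples are drawn exactly proportionally to $\hat p_k$, so their energy is the constant $Z=\sum_kb(k)$.

Let $G$ be the gain of light $j$ at pixel $j$, and let $a$ be its canonical MIS weight there. Neither depends on $j$.

**Theorem 3 (Self-made fireflies).** *If $a>0$ and $\rho G>1$, there is a $c>0$ such that, for every pixel $k$ and all $t\ge s\ge1$,*

$$\Pr\big[V_k(t)\ge(1-\rho)Z\,(\rho G)^s\big]\ge c\,(a/G)^{Ns}.\tag{10}$$

*Consequently $\liminf_{t}\Pr[V_k(t)\ge u]\ge c'u^{-\beta}$ for some $c'>0$ and all large $u$, and all moments of order above $\beta$ diverge as $t\to\infty$, where*

$$\beta=N\,\frac{\ln(G/a)}{\ln(\rho G)}.$$

*Proof.* Appendix A.4. □

The proof uses only that these $N$ pixels read from each other, so they may be a small group inside a large image. If they choose these neighbors only with probability $q>0$, independently in each frame, the right side of Equation 10 is multiplied by $q^s$.

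## 6 DESIGNING CONSERVATIVE MIS WEIGHTS

### 6.1 The Critical Cap of a Pairwise Rule

A *pairwise rule* for $n$ neighbors is a function $\varphi:[0,\infty)\to[0,1/n)$ with $\varphi(0)=0$. Neighbor $i$ gets the weight $\varphi(\hat p_{\leftarrow i}/\hat p_k)$, and the canonical sample gets the remainder.

We call reuse *reciprocal* if $k$ reads $i$ exactly when $i$ reads $k$. Shifts are *symmetric* if $T_{ki}=T_{ik}^{-1}$. Define

$$D(r)=r\,\varphi(1/r)-\varphi(r),\qquad\gamma_\varphi=1+n\sup_{r>0}D(r).$$

**Theorem 4 (Critical cap).** *Consider a pairwise rule under reciprocal reuse with symmetric shifts and at most $n$ neighbors per pixel.*

1. *If $M_c(\gamma_\varphi-1)<1$, Theorem 1 holds with $\gamma=\gamma_\varphi$ in every scene.*
2. *If $M_c(\gamma_\varphi-1)>1$, a scene with $n+1$ pixels, identity shifts and zero-variance initial samples has a power-law tail in the sense of Theorem 3.*
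3. *The first case holds for every cap if and only if*

$$\boxed{\varphi(r)=r\,\varphi(1/r)\quad\text{for all }r>0.}\tag{11}$$

*Proof.* Fix $x\in\Omega_i$ and a neighbor $k$, and let $r=r_{ik}(x)$. By Equation 2, the path sends the fraction $r\varphi(1/r)$ of its energy to $k$. By reciprocity and symmetry, pixel $i$ lowers the path's canonical weight by $\varphi(r)$ on account of $k$. If the shift fails, both terms vanish. With $D(0)=0$, this gives

$$\gamma(x)=1+\sum_kD(r_{ik}(x))\le\gamma_\varphi.$$

The condition $\rho\gamma_\varphi<1$ is equivalent to $M_c(\gamma_\varphi-1)<1$, which proves part 1.

For part 2, choose $r$ with $\rho(1+nD(r))>1$. Let $n+1$ pixels all read each other, with $b(0)=1$ and $b=r$ elsewhere. Then $G=1+nD(r)$ and $a=1-n\varphi(r)>0$, so Theorem 3 applies.

Finally, $D(1/r)=-D(r)/r$. Thus $D$ is either identically zero or positive somewhere, which proves part 3. □

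The pairwise weights of Lin et al. [2022, Eqs. 37 and 38], with one canonical sample, are $\varphi(u)=\kappa u/(1+nu)$. Here $\kappa=1$ for the uniform variant and $\kappa=n/(n+1)$ for the defensive one. For these,

$$D(r)=\frac{\kappa(n-1)\,r(r-1)}{(r+n)(1+nr)},\qquad\gamma_\varphi=1+\kappa(n-1).$$

They are conservative with one neighbor, but not with more. Table 2 lists some critical caps.

| Rule | $n$ | $\varphi(u)$ | $\gamma_\varphi$ | Critical cap |
|---|---|---|---|---|
| Uniform pairwise | 3 | $u/(1+3u)$ | $3$ | $1/2$ |
| Defensive pairwise | 3 | $3u/(4+12u)$ | $5/2$ | $2/3$ |
| Power heuristic | 1 | $u^2/(1+u^2)$ | $(1+\sqrt2)/2$ | $2+2\sqrt2$ |
| Balance heuristic | 1 | $u/(1+u)$ | $1$ | $\infty$ |
| Metropolis | any | $\min(1,u)/(n+1)$ | $1$ | $\infty$ |

Table 2. *Critical caps $1/(\gamma_\varphi-1)$ under reciprocal reuse with symmetric shifts. Lin et al.'s real-time renderer uses $M_c=20$.*

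### 6.2 Metropolis Weights

We propose the solution of Equation 11 given by

$$\boxed{m_{ik}(y)=\frac1{n+1}\min\Big\{1,\frac{\hat p_{\leftarrow i}(y)}{\hat p_k(y)}\Big\}\quad(i\ne k),\qquad m_{kk}(y)=1-\sum_{i\ne k}m_{ik}(y).}\tag{12}$$

These weights use the same shift evaluations as pairwise MIS. With $n$ neighbors whose targets all agree, they are uniform. They are also the largest solution of Equation 11 with $\varphi\le1/(n+1)$, since any such solution satisfies $\varphi(u)=u\varphi(1/u)\le u/(n+1)$.

### 6.3 Choosing the Cap

For conservative reuse, Equation 5 becomes

$$\theta_\infty=\max\Big\{2(M_c+1)Z,\ \frac C{M_c+1}+2Z\Big\}.\tag{13}$$

A larger cap dilutes bright initial samples, but gives energy longer to clump. Choosing $M_c+1=\lceil\sqrt{C/(2Z)}\rceil$ balances the two effects and gives

$$\theta_\infty\le\sqrt{2CZ}+2Z.$$

The firefly scale thus drops from $C$ to about the geometric mean of $C$ and the pixel brightness.

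### 6.4 Offline Rendering, Mutations and Animation

Lemma 5.2 covers several variants. In each, Equation 6 holds with the stated scale.

*Offline rendering.* After $J$ conservative passes on initial samples, the scale is $C+JZ$. It is linear in $J$, where the bound in Section 3.3 is exponential.

*Mutations.* A mutation step as in Sawhney et al. [2024] preserves energy and moves the path by a $\hat p_k$-invariant Markov kernel. This is a transport of gain one followed by selection, so it adds at most $Z$ to the scale.

*Animation.* Let the targets change over time, independently of the samples and with the same bounds $C$ and $Z$. Assume spatial reuse is conservative and each old reservoir feeds at most one new pixel. Give the old sample the temporal weight $\rho\min(1,\hat p_{\leftarrow}/\hat p_k)$, and the new sample the remainder.

By Equation 2, old energy then has gain at most $\rho$, and new energy has gain at most one. One frame turns a scale $\theta$ into $\max\{\rho\theta,C\}+2Z$. Every frame therefore has scale $\max\{C+2Z,\ 2(M_c+1)Z\}$, however abruptly the scene changes.

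## 7 RESULTS AND DISCUSSION

### 7.1 Standard Weights

All three examples below use $M_c=20$ and zero-variance initial samples.

*Balance heuristic.* Let three pixels form a ring, each reading the previous one. Take $b(-1)=1/20$, $b(0)=1$ and $b(1)=20$. Then $a=20/21$ and $G=40/21$, so Theorem 3 gives $\beta<3.5$. With the identity shift, the fourth moment of every pixel diverges.

*Defensive pairwise MIS.* Let four pixels read each other, as in the proof of Theorem 4. As $r\to\infty$, we have $a\to1/4$ and $G\to5/2$, so $\beta<11$ for large $r$. With Equation 12, the same scene has exponential tails.

*Unbounded variance.* Take three random neighbors and defensive pairwise weights, as in Lin et al.'s real-time configuration. Let the integrand be constant on $(0,1)$, and let every neighbor shift be $x\mapsto5x/4$ on $(0,4/5)$. This shift is valid in GRIS, though not symmetric. The neighbors get total MIS weight $9/17$. By Equation 16 below, $\mathbb E[V_k(t)^2]^{1/2}\ge1.01^t/(N(t+1))$.

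None of this contradicts a theorem of Lin et al.: every frame is unbiased and bounded. What fails is uniformity over frames.

### 7.2 Tightness for Conservative Reuse

**Theorem 5 (Lower bounds).** *Let $Z=1$ and $M_c\ge1$. The following hold with Metropolis weights and an unrestricted reuse radius.*

1. *For every $C\ge1$, some scene has $\liminf_t\mathbb E[V_k(t)^2]\ge\theta_\infty/64$, with $\theta_\infty$ from Equation 13.*
2. *For $C=1$, there are scenes with $N=2,3,\dots$ pixels and filters $0\le g\le1$ with $\pi(g)=1$, such that $\sup_N\mathbb E\,e^{\lambda\mu_t(g)}\to\infty$ as $t\to\infty$ for every $\lambda>2/M_c$.*

*Proof.* Appendix A.5. □

By the first part, the worst-case second moment has order $M_c+C/M_c$, so the square-root cap is optimal for it up to constants. This tradeoff resembles the one measured by Lin et al. [2022, Fig. 9a], though our example is not a model of their scene.

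By the second part, the exponential rate $1/\theta_\infty$ in Equation 8 cannot be improved by more than a factor $4(1+1/M_c)$.

## 8 CONCLUSION

MIS weights that sum to one make ReSTIR unbiased. Its worst-case tails depend on a second sum, the gain. In our model, $\rho\gamma<1$ gives Gamma moment bounds at any resolution, while $\rho\gamma>1$ allows power laws. For pairwise rules with reciprocal neighbors and symmetric shifts, being safe at every cap is equivalent to detailed balance.

### 8.1 Future Work

*Typical scenes.* Conservation limits how much a pixel can take from dimmer neighbors. We do not claim that Equation 12 lowers mean squared error in typical scenes; this needs measurement.

*Exact exponents.* Theorem 2 is optimal over all passes of a given gain. The optimal exponent for a particular MIS rule and shift remains open.

*Adaptive reuse.* Neighbors or caps chosen from the stored samples fall outside our model.

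## REFERENCES

- B. Bitterli. 2021. *Correlations and reuse for fast and accurate physically based light transport.* Ph.D. Dissertation, Dartmouth College.
- B. Bitterli, C. Wyman, M. Pharr, P. Shirley, A. Lefohn, and W. Jarosz. 2020. Spatiotemporal reservoir resampling for real-time ray tracing with dynamic direct lighting. *ACM Trans. Graph.* 39, 4.
- D. Blackwell and J. MacQueen. 1973. Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1, 2.
- D. Cline, J. Talbot, and P. Egbert. 2005. Energy redistribution path tracing. *ACM Trans. Graph.* 24, 3.
- P. Donnelly and T. Kurtz. 1996. A countable representation of the Fleming–Viot measure-valued diffusion. *Ann. Probab.* 24, 2.
- W. K. Hastings. 1970. Monte Carlo sampling methods using Markov chains and their applications. *Biometrika* 57, 1.
- T. Hedstrom, M. Kettunen, D. Lin, C. Wyman, and T.-M. Li. 2026. Stochastic pairwise MIS for unbiased large-kernel reuse in real-time. *Comput. Graph. Forum* 45, 2.
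- K. Heine and N. Whiteley. 2017. Fluctuations, stability and instability of a distributed particle filter with local exchange. *Stochastic Process. Appl.* 127. arXiv:1505.02390.
- H. Kesten. 1973. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.
- D. Lin, M. Kettunen, B. Bitterli, J. Pantaleoni, C. Yuksel, and C. Wyman. 2022. Generalized resampled importance sampling: Foundations of ReSTIR. *ACM Trans. Graph.* 41, 4.
- D. Lin, M. Kettunen, and C. Wyman. 2026. ReSTIR PT Enhanced: Algorithmic advances for faster and more robust ReSTIR path tracing. *Proc. ACM Comput. Graph. Interact. Tech.* 9, 1.
- J. S. Liu, F. Liang, and W. H. Wong. 2001. A theory for dynamic weighting in Monte Carlo computation. *J. Amer. Statist. Assoc.* 96.
- X. Pan, J. Zhang, J. Huang, and L. Liu. 2024. Enhancing spatiotemporal resampling with a novel MIS weight. *Comput. Graph. Forum* 43, 2.
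- R. Sawhney, D. Lin, M. Kettunen, B. Bitterli, R. Ramamoorthi, C. Wyman, and M. Pharr. 2024. Decorrelating ReSTIR samplers via MCMC mutations. *ACM Trans. Graph.* 43, 1.
- J. Talbot. 2005. *Importance resampling for global illumination.* Master's thesis, Brigham Young University.
- N. Whiteley, A. Lee, and K. Heine. 2016. On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli* 22, 1.
- L. Xiao and S. Boyd. 2004. Fast linear iterations for distributed averaging. *Systems Control Lett.* 53, 1.

## A PROOFS

### A.1 Rules for Scales, Section 5.1

All integrands are nonnegative, so we exchange integrals freely.

*Initial sample.* For $\ell\ge1$, the left side of Equation 4 is at most $\mathbb E[V^{\ell+1}H(X,\dots,X)]\le C\,\mathbb E[V^\ell H(X,\dots,X)]$. The $\Theta$ term on the right is at least this large.

*Sum.* Let $\mu=\mu'+\mu''$, with means $\pi'$ and $\pi''$. Expand $\mu^{\otimes\ell}$ over the set $A$ of coordinates integrated against $\mu'$; the others are integrated against $\mu''$.

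When $y$ is integrated against $\mu'$, condition on $\mu''$ and fix the coordinates outside $A$. Equation 4 for $\mu'$, with $|A|$ coordinates, replaces the $y$-integral by

$$\int F\,d\pi'+H\sum_{j\in A}\theta(x_j).$$

Symmetrically, when $y$ is integrated against $\mu''$, we get $\int F\,d\pi''+H\sum_{j\notin A}\theta(x_j)$. Adding these and summing over $A$ gives Equation 4 for $\mu$.

*Transport.* Put $\tilde F=K^{\otimes(\ell+1)}F$ and $\tilde H=\gamma K^{\otimes\ell}H$, with $K$ acting on each argument. Then $\tilde F(\mathbf x,y)\le\tilde H(\mathbf x)$, so Equation 4 for $\mu$ applies to this pair. Its left side is the left side for $\mu K$ and $F$. On the right,

$$\int\tilde F(\cdot,y)\,\pi(dy)=K^{\otimes\ell}\!\int F(\cdot,z)\,(\pi K)(dz),\qquad\Theta\tilde H\le K^{\otimes\ell}(\Theta'H),$$

where the inequality uses the assumption on $\theta'$. This is Equation 4 for $\mu K$, whose mean is $\pi K$.

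*Selection.* Let $\nu$ have mean $\pi$ and scale $\theta$, and let $\mu$ result from selection. For a tuple $\mathbf x$, let $L\mathbf x$ replace each entry by the first entry that lies in the same pixel. For every $\Phi\ge0$,

$$\mathbb E\Big[\int\Phi\,d\mu^{\otimes\ell}\,\Big|\,\nu\Big]=\int\Phi(L\mathbf x)\,\nu^{\otimes\ell}(d\mathbf x).\tag{14}$$

To see this, split $\Omega^\ell$ according to the pixel of each coordinate. Pixels select independently, so both measures factor over pixels. If $d\ge1$ coordinates lie in pixel $k$, both give them one common value, with measure $\nu(\Omega_k)^{d-1}\nu|_{\Omega_k}$.

The first $\ell$ entries of $L(\mathbf x,y)$ are $L\mathbf x$, and the last is $y$ unless $y$ shares a pixel with some $x_j$. So $\tilde F=F\circ L$ is bounded by $\tilde H=H\circ L$. Writing $k_j$ for the pixel of $x_j$, we also have

$$\int\tilde F(\mathbf x,y)\,\pi(dy)\le\int F(L\mathbf x,y)\,\pi(dy)+H(L\mathbf x)\sum_{j=1}^\ell\pi(\Omega_{k_j}).$$

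Apply Equation 14 with $\ell+1$ coordinates, and then Equation 4 for $\nu$ with $\tilde F$ and $\tilde H$. The left side of Equation 4 for $\mu$ is at most

$$\mathbb E\int\Big[\int F(L\mathbf x,y)\,\pi(dy)+H(L\mathbf x)\sum_j\big(\theta(x_j)+\pi(\Omega_{k_j})\big)\Big]\nu^{\otimes\ell}(d\mathbf x).$$

Since $L$ keeps every entry in its pixel, the bracket is a function of $L\mathbf x$. Equation 14 with $\ell$ coordinates turns this into Equation 4 for $\mu$, with scale $\theta+\pi(\Omega_k)$ on pixel $k$. □

### A.2 Bounded Moments, Section 5.3

We prove the first part of Theorem 2 under the condition $\rho\Lambda^{p-1}<1$, with $\Lambda\ge1$. For $\Lambda>1$ this is equivalent to $p<\alpha$, and for $\Lambda=1$ it always holds.

Fix $k$ and $t$. Label each path with the frame in which its initial ancestor was drawn. For $0\le s\le t$, let $V^{(s)}$ equal $V_k(t)$ if the path in pixel $k$ has label $t-s$, and zero otherwise. Let $\mathcal F_\tau$ be the history through frame $\tau$, with $\mathcal F_{-1}$ trivial.

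Given $\mathcal F_{t-s-1}$, the energy with label $t-s$ enters with mean $(1-\rho)\pi$, or $\pi$ if $s=t$. Selections and spatial transports preserve this mean, and each later temporal pass multiplies it by $\rho$. Since $Z_k\le C$,

$$\mathbb E\big[V^{(s)}\mid\mathcal F_{t-s-1}\big]\le\rho^sC.\tag{15}$$

Next, let $S(\tau,A)$ be the energy in a set $A$ of pixels after frame $\tau$, with $S(-1,A)=0$. Let $A^R$ be the set of pixels within distance $R$ of $A$. By the gain bound,

$$S(\tau,A)\le\Lambda\,S(\tau-1,A^R)+\gamma C\,|A^R|\qquad(\tau\ge0).$$

Let $Q_s$ be the set of pixels within distance $(s+1)R$ of $k$. It has at most $q_s=(2(s+1)R+1)^2$ elements. Iterating $s+1$ times gives

$$V_k(t)\le B_s:=\Lambda^{s+1}\big[S(t-s-1,Q_s)+(s+1)\gamma Cq_s\big].$$

The variable $B_s$ is $\mathcal F_{t-s-1}$-measurable, so Equation 15 yields

$$\mathbb E[V_k(t)^p]=\sum_{s=0}^t\mathbb E\big[V^{(s)}V_k(t)^{p-1}\big]\le C\sum_{s=0}^t\rho^s\,\mathbb E[B_s^{p-1}].$$

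Write $A_p=\sup_{k,t}\|V_k(t)\|_p$, with $\|V\|_p=\mathbb E[V^p]^{1/p}$, and put $p'=\max(1,p-1)$. By Jensen's and Minkowski's inequalities, $\mathbb E[B_s^{p-1}]\le\|B_s\|_{p'}^{p-1}$ and

$$A_p^p\le C\sum_{s\ge0}\rho^s\Big[\Lambda^{s+1}q_s\big(A_{p'}+(s+1)\gamma C\big)\Big]^{p-1}.$$

The series converges if $A_{p'}<\infty$ and $\rho\Lambda^{p-1}<1$. The latter condition for $p$ implies it for $p'$, and $A_1\le C$. Induction on $\lceil p\rceil$ completes the proof. □

### A.3 Diverging Moments, Section 5.3

Take a periodic image with $\Omega_k=(0,1)$, $\hat p_k=1$, and uniform initial samples of energy one. Each pixel draws $n$ neighbors from a translation-invariant distribution, independently in each frame.

Every neighbor shift is $x\mapsto rx$ on $(0,1/r)$, with $r>1$. This maps onto $(0,1)$, so we may give each neighbor a constant MIS weight $m/n$ and the canonical sample $1-m$, for any $m\in(0,1]$.

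Each pixel is read $n$ times in expectation. One spatial pass therefore turns unit energy at $x$ into expected energy $1-m$ at $x$ and, if $x<1/r$, expected energy $mr$ at $rx$, summed over the image. After $t$ spatial passes the expected total is

$$h_t(x)=\sum_{j=0}^t\binom tj(1-m)^{t-j}(mr)^j\,\mathbf 1\{x<r^{-j}\}.$$

Let $X$ be the frame-$0$ sample of one pixel, and let $S_t=\sum_kV_k(t)$. Counting only the descendants of $X$ gives $\mathbb E[S_t\mid X]\ge\rho^th_t(X)$. By Jensen's inequality, $\|S_t\|_p\ge\rho^t\|h_t(X)\|_p$.

The $j$th term of $h_t(X)$ has norm $\binom tj(1-m)^{t-j}(mr^{1-1/p})^j$. The largest of these $t+1$ norms is at least their average. Finally, $\|S_t\|_p\le N\|V_k(t)\|_p$ by translation invariance. Together,

$$\|V_k(t)\|_p\ge\frac{\big[\rho\,(1-m+m\,r^{1-1/p})\big]^t}{N(t+1)}.\tag{16}$$

For the second part of Theorem 2, let each pixel read only its left neighbor, with $m=1$ and $r=\gamma$. The pass has gain $\gamma$, and the bracket exceeds one exactly when $p>\alpha$. □

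For the example in Section 7.1, we have $\hat p_{\leftarrow i}=1/r$, so the defensive weights give $m=9/(4(r+3))$. With $r=5/4$, $p=2$ and $\rho=20/21$, the bracket exceeds $1.01$.

### A.4 Identity Shifts, Section 5.4

Call the image *aligned* if every pixel $j$ holds a path on light $j$. We first reach an aligned state, and then keep it.

*Reaching it.* By Markov's inequality, the total energy after frame $t-s$ is at most $2NZ$ with probability at least $1/2$. In the next frame, every pixel $j$ draws its initial sample on light $j$ with overall probability $(b(0)/Z)^N$. Given both events, each pixel selects its new sample with probability at least $(1-\rho)/(2N)$.

So with probability at least some $c_0>0$, independent of $t$ and $s$, the image is aligned after this temporal pass, with energies $U_j\in[(1-\rho)Z,\,2NZ]$.

*Keeping it.* Up to the end of frame $t$, there remain $s$ spatial and $s-1$ temporal passes. Consider the event that every pixel keeps its stored sample in all of them. On this event the energies evolve deterministically:

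- A temporal pass maps $V_j$ to $\rho V_j+(1-\rho)Z$.
- A spatial pass maps $V_k$ to $\sum_jA_{jk}V_j$, where $A_{jk}$ is the value of $a_{jk}$ on light $j$.

The matrix $A$ is nonnegative, depends only on $k-j$, and has diagonal $a$. Its rows sum to $G$ by the definition of gain, so its columns do too. Tracking the smallest and largest energy, the final values $V_j^*$ satisfy

$$(1-\rho)Z\,(\rho G)^s\le V_j^*\le c_1(\rho G)^s,\qquad c_1=\frac Z\rho\Big(2N+\frac1{\rho G-1}\Big).$$

If a pass changes the energy of a pixel from $V$ to $V'$, the pixel keeps its sample with probability $\rho V/V'$ in a temporal pass and $aV/V'$ in a spatial pass. These ratios telescope. The event therefore has conditional probability

$$\prod_j\frac{a^s\rho^{s-1}U_j}{V_j^*}\ge\Big(\frac{(1-\rho)Z}{c_1}\Big)^N\Big(\frac aG\Big)^{Ns}.$$

Multiplying by $c_0$ proves Equation 10. For the tail bound, take the smallest $s\ge1$ with $(1-\rho)Z(\rho G)^s\ge u$. For the moments, take $s=t$. □

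### A.5 Lower Bounds, Section 7.2

*Second moment.* Let $N$ be even and $\hat p_k=1$. Each domain consists of a *shared* half and a *private* half, both of measure $1/2$. The shift is the identity on the shared half and fails on the private half. Each frame pairs the pixels by an independent uniform perfect matching, with $n=1$. Initial samples are uniform and independently have energy $C$ with probability $1/C$, and zero otherwise.

Let $P$ be the energy that pixel $1$ holds on its private half, and let $z_t=\mathbb E[P^2]$ after frame $t$. Selection from $\nu$ gives $P^2$ the conditional mean $\nu(\text{private half})\,\nu(\Omega_1)$.

Let $P'$ be the private energy of pixel $1$ after the temporal pass of frame $t$, and let $B_j$ be the shared energy of pixel $j$ at that time. Then

$$\mathbb E[P'^2]\ge\rho^2z_{t-1}+\tfrac12(1-\rho)^2C.$$

The spatial pass leaves $P'$ in place and brings in half of the partner's shared energy. The partner is uniform and $P'B_1=0$, so

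$$z_t\ge\mathbb E[P'^2]+\frac{\mathbb E\big[P'\sum_jB_j\big]}{2(N-1)}.$$

The two factors in the last expectation have means $1/2$ and $N/2$. The image has scale $\theta=\theta_\infty+C$ after each temporal pass, so their variances are at most $\theta/2$ and $\theta N/2$. For $N\ge16\theta^2$, Cauchy–Schwarz gives

$$\mathbb E\Big[P'\sum_jB_j\Big]\ge\frac N4-\frac{\theta\sqrt N}2\ge\frac N8.$$

Hence $z_t\ge\rho^2z_{t-1}+\frac12(1-\rho)^2C+\frac1{16}$. Using $1-\rho^2\le2/(M_c+1)$,

$$\liminf_t\mathbb E[V_1(t)^2]\ge\liminf_tz_t\ge\frac C{4(M_c+1)}+\frac{M_c+1}{32}\ge\frac{\theta_\infty}{64}.$$

*Exponential rate.* This example is the classical Wright–Fisher model with immigration. Let $\hat p_k=1$ on $(0,1)$, with uniform initial samples of energy one and identity shifts. Let every pixel read all others. All MIS weights equal $1/N$, and all energies remain one.

Let $g$ indicate $x<1/N$ in every pixel. Then $Y_t=\mu_t(g)$ counts the pixels that hold such a path, and has mean one. For fixed $t$, Poisson approximation shows that as $N\to\infty$, $Y_t$ converges in distribution to the chain

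$$Y_0\sim\mathrm{Poisson}(1),\qquad Y_t'\sim\mathrm{Binomial}(Y_{t-1},\rho)+\mathrm{Poisson}(1-\rho),\qquad Y_t\sim\mathrm{Poisson}(Y_t').$$

For this chain and $\lambda>0$, Jensen's inequality gives

$$\mathbb E\,e^{\lambda Y_t}=\mathbb E\,e^{(e^\lambda-1)Y_t'}\ge\mathbb E\,e^{\rho(e^\lambda-1)Y_{t-1}}.$$

If $\lambda>2/M_c$, then $\rho(e^\lambda-1)\ge\rho(1+\lambda/2)\lambda$ and $\rho(1+\lambda/2)>1$. The iterates $\lambda_t$ of $\lambda\mapsto\rho(e^\lambda-1)$ therefore tend to infinity, and so does $\mathbb E\,e^{\lambda Y_t}\ge\mathbb E\,e^{\lambda_tY_0}$. By Fatou's lemma, for each $t$ this is a lower bound on the supremum over finite $N$. □
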